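# The Accelerated Noisy Power Method with Wide Eigengaps, Centered Noise and Oblivious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Accelerated Noisy Power Method, which estimates the top-$k$ eigenspace of a matrix from inexact products. Aguié, Even and Massoulié (2026) proved that it attains the accelerated rate under the noise conditions of the ordinary Noisy Power Method. We strengthen their theorem in three ways. First, with $p\ge q\ge k$ columns, the gap $\lambda_k-\lambda_{k+1}$ can be replaced by $\lambda_k-\lambda_{q+1}$ in both the rate and the noise conditions, with no logarithmic loss. This settles a question they left open. Second, the conditionally centered part of the noise may exceed these conditions by a factor $\Delta^{-1/4}$, up to a logarithm, where $\Delta$ is the relative gap. No algorithm running at the accelerated rate can improve this exponent. Third, when the noise comes from matrix perturbations independent of a random start, its allowed size does not depend on the initial angle. As an application, we obtain accelerated stochastic PCA for every $k$ from a random start, with mini-batches whose explicit dependence on the dimension is polylogarithmic.

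## 1 Introduction

Principal Component Analysis (PCA) asks for the span $U_k$ of the $k$ leading eigenvectors of a $d\times d$ matrix $A\succeq0$. Under constraints on samples, privacy or communication, an algorithm that requests $AX$ receives only $AX+\Xi$. Two quantities then govern its cost: the number of products it needs to reach precision $\varepsilon$, and the size of the perturbations it tolerates.

The Accelerated Noisy Power Method (ANPM) adds momentum to the method of Hardt and Price (2014). Aguié et al. (2026) showed that momentum reduces the iteration count from $\tilde O(\Delta^{-1})$ to $\tilde O(\Delta^{-1/2})$ without reducing the noise tolerance. Their theorem is tight for $k$ columns and a fully adaptive adversary.

Outside that setting, the theorem has three limitations. It uses the consecutive gap $\lambda_k-\lambda_{k+1}$, which may vanish. It treats zero-mean errors like systematic ones. Finally, one of its conditions scales with the cosine of the angle to $U_k$, which is about $1/\sqrt{kd}$ at a random start. We address all three.

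**Table 1.** Iteration counts and noise bounds, up to constants and logarithms, with optimal momentum. Here $g=\lambda_k-\lambda_{q+1}$, $\Delta=g/\lambda_k$ and $\gamma=\cos\theta_q(U_q,X_0)$. The first two papers state their first condition for $\Vert\Xi_s\Vert$. Aguié et al. use the current cosine, a version covered by Theorem 2.3.

| | Range of $q$ | Iterations | $\Vert U_{-k}^\top\Xi_s\Vert$ | $\Vert U_q^\top\Xi_s\Vert$ |
|---|---|---|---|---|
| Hardt and Price (2014) | $q=k$ | $\Delta^{-1}$ | $g\varepsilon$ | $g\gamma$ |
| Balcan et al. (2016) | $k\le q\le p$ | $\Delta^{-1}$ | $g\varepsilon$ | $g\gamma\varepsilon$ |
| Aguié et al. (2026) | $q=k$ | $\Delta^{-1/2}$ | $g\varepsilon$ | $g\gamma$ |
| **Theorem 2.2**, adversarial part | $k\le q\le p$ | $\Delta^{-1/2}$ | $g\varepsilon$ | $g\gamma$ |
| **Theorem 2.2**, centered part | $k\le q\le p$ | $\Delta^{-1/2}$ | $g\varepsilon\Delta^{-1/4}$ | $g\gamma\Delta^{-1/4}$ |
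| **Theorem 2.4**, oblivious centered part | $k\le q\le p$ | $\Delta^{-1/2}$ | $g\varepsilon\Delta^{-1/4}$ | $g\Delta^{-1/4}$ |

### 1.1 Related Work

**Noisy power method.** Balcan et al. (2016) obtained the wide gap without acceleration. Their second noise condition has an extra factor $\varepsilon$, and they require $\varepsilon=O(\lambda_q/(\lambda_k\log d))$. Xu and Li (2022) and Xu (2023) combined the wide gap with momentum. As Aguié et al. (2026) explain, the conditions of the former are hard to verify, while those of the latter can force noise of order $\varepsilon^{\mu}$ with $\mu=\tilde\Omega(\Delta^{-1/2})$. The paper of Aguié et al. is the closest to ours, and its conclusion proposes the wide-gap extension.

**Stochastic PCA.** Xu et al. (2018) analyzed momentum for $k=1$ with i.i.d. unbiased matrix samples and a warm start. Their variance condition already has the scaling $\Delta^{3/2}$, which corresponds to our exponent, but it loses a factor $\sqrt d$. Oja's method converges from a random start (Jain et al., 2016; Huang et al., 2021; see Gu et al., 2026, for recent gap-free streaming bounds). These guarantees do not give an accelerated number of sequential steps.

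**Proof techniques.** Fixing growing modes at the final time and decaying modes at the initial time is the classical Lyapunov–Perron method (Coppel, 1978). Our martingale estimate follows Huang et al. (2021) in combining a second-order expansion with the smoothness of Schatten norms. The initial vectors in Lemma B.3 are chosen as in Balcan et al. (2016). Viewing a whole run as one matrix applied to an independent Gaussian start comes from Jain et al. (2016).

### 1.2 Our Contributions

**(i)** We prove accelerated convergence with the wide gap, under noise that is the sum of an adversarial part and a larger centered part (Theorem 2.2). The companion Theorem 2.3 contains the main theorem of Aguié et al. up to absolute constants.

**(ii)** We remove the initial angle from the noise conditions for oblivious matrix perturbations (Theorem 2.4).

**(iii)** We show that both conditions on centered noise are tight up to logarithms (Theorems 2.5 and 2.6).

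**(iv)** We derive an accelerated mini-batch guarantee for stochastic PCA (Theorem 3.1).

### 1.3 Notations

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$, with orthonormal eigenvectors $u_1,\dots,u_d$. We write $U_j=[u_1,\dots,u_j]$ and $U_{-j}=[u_{j+1},\dots,u_d]$. The set of $d\times p$ matrices with orthonormal columns is $\mathrm{St}(d,p)$. The norm $\|\cdot\|$ is Euclidean or spectral, $\dagger$ is the pseudoinverse, and $\tilde O$ hides logarithms.

### 1.4 Principal Angles Between Subspaces

For $X\in\mathrm{St}(d,p)$ and $j\le p$, the cosine of $\theta_j=\theta_j(U_j,X)$ is the $j$-th singular value of $U_j^\top X$. Equivalently, $\sin\theta_j=\|(I-XX^\top)U_j\|$. If $\cos\theta_j>0$ and $y\in\mathbb R^j$, then $z=X(U_j^\top X)^\dagger y$ satisfies
$$U_j^\top z=y,\qquad \|z\|\le\|y\|/\cos\theta_j,\qquad \|U_{-j}^\top z\|\le\|y\|\tan\theta_j.\tag{1}$$
The last bound follows from the first two by Pythagoras' theorem.

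## 2 Accelerated Noisy Power Method

Throughout, $1\le k\le q\le p\le d$, $q<d$, and $\varepsilon,\delta\in(0,1)$. The momentum $\beta>0$ satisfies $\lambda_k>2\sqrt\beta\ge\lambda_{q+1}$, and
$$g:=\lambda_k-2\sqrt\beta,\qquad\Delta:=g/\lambda_k.$$
Starting from $X_0\in\mathrm{St}(d,p)$, ANPM computes $X_1,R_1=\mathrm{QR}(\frac12AX_0+\Xi_0)$ and then
$$X_{s+1},R_{s+1}=\mathrm{QR}\big(AX_s-\beta X_{s-1}R_s^{-1}+\Xi_s\big).$$
When $p>k$, the matrix $R_s$ can be singular even without noise. We therefore use the form
$$Z_0=X_0,\qquad Z_{-1}=\frac{AX_0}{2\beta},\qquad Z_{s+1}=(AX_s+\Xi_s)X_s^\top Z_s-\beta Z_{s-1},\tag{2}$$
where $X_s$ is the Q-factor of $Z_s$, chosen by a fixed measurable rule if $Z_s$ is rank deficient. This recursion is always defined. Whenever the usual one is defined, $Z_s=X_sR_s\cdots R_1$ and the iterates coincide.

### 2.1 Main Result

For a matrix $\Xi$ with $d$ rows and $\gamma\in(0,1]$, put
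$$\|\Xi\|_{\gamma,\varepsilon}:=\max\Big\{\frac{\|U_{-k}^\top\Xi\|}{\varepsilon},\ \frac{\|U_q^\top\Xi\|}{\gamma}\Big\}.$$

**Definition 2.1.** Fix an integer $t\ge1$, and let $r:=\log(12dt/\delta)$ and $c:=10^{-7}$. A sequence $(\Xi_s)_{0\le s<t}$ is *$(\gamma,\varepsilon)$-admissible* if, for some filtration $(\mathcal F_s)$, it can be written as $\Xi_s=B_s+N_s$ with $B_s,N_s$ measurable for $\mathcal F_{s+1}$ and
$$\|B_s\|_{\gamma,\varepsilon}\le c\,g,\tag{3}$$
$$\mathbb E[N_s\mid\mathcal F_s]=0,\qquad\big(\mathbb E\|N_s\|_{\gamma,\varepsilon}^r\big)^{1/r}\le\frac{c\,g\,\Delta^{-1/4}}{\sqrt r}.\tag{4}$$

Both parts may depend on the entire past, and $B_s$ may also depend on $N_s$. We also define the time horizon
$$T_{\max}(\nu):=\begin{cases}\infty&\text{if }\nu(q-k)\le2,\\ 120/(\nu\sqrt\Delta)&\text{otherwise.}\end{cases}$$

**Theorem 2.2.** *Fix $X_0\in\mathrm{St}(d,p)$ with $\gamma:=\cos\theta_q(U_q,X_0)>0$. Let $\nu:=\min(\gamma,\varepsilon)$ and*
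$$T:=\frac{12}{\sqrt\Delta}\log\Big(32\Big(1+\frac{\tan\theta_q(U_q,X_0)}{\varepsilon}\Big)\Big).$$
*Then $T_{\max}(\nu)\ge2T$. If $T\le t\le T_{\max}(\nu)$ and $(\Xi_s)_{s<t}$ is $(\gamma,\varepsilon)$-admissible, then*
$$\sin\theta_k(U_k,X_t)\le\varepsilon$$
*with probability at least $1-\delta$. If $N_s\equiv0$, the conclusion is deterministic.*

Without extra columns, the noise may also grow as the iterate improves.

**Theorem 2.3.** *If $p=q=k$, Theorem 2.2 remains true for every $t\ge T$ when $\gamma$ is replaced in (3)–(4) by $\gamma_s:=\cos\theta_k(U_k,X_s)$. Here $0/0=0$, and $x/0=\infty$ for $x>0$.*

For perturbations that do not depend on the initialization, the cosine disappears.

**Theorem 2.4.** *Let $\Xi_s=E_sX_s$, where $(E_s)_{s<t}$ is a $(1,\varepsilon)$-admissible sequence of $d\times d$ matrices. Let $X_0$ be the Q-factor of a standard Gaussian $d\times p$ matrix independent of $(E_s)$. If*
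$$T':=\frac{36}{\sqrt\Delta}\log\frac{4d}{\delta\varepsilon}\le t\le T_{\max}(\varepsilon),$$
*then $\sin\theta_k(U_k,X_t)\le\varepsilon$ with probability at least $1-\delta$. This range contains $[T',2T']$ whenever $\varepsilon(q-k)\le2$ or $\varepsilon\le1/\log(4d/\delta)$.*

**Convergence rate.** The choice $2\sqrt\beta=\lambda_{q+1}$ gives $\tilde O(\sqrt{\lambda_k/(\lambda_k-\lambda_{q+1})})$ iterations. No consecutive gap and no bound on $\lambda_1/\lambda_k$ is needed. For example, let $\lambda_i=1/i$ and $q=2k$. Compared with $q=k$, the iteration count falls from $\tilde O(\sqrt k)$ to $\tilde O(1)$, and $g$ grows by a factor of order $k$.

**Noise conditions.** Taking $N_s\equiv0$ in Theorem 2.3 recovers the theorem of Aguié et al., with our unoptimized constant $c$ in place of their $1/32$. Condition (4) raises the scale of the tolerated noise from $\lambda_k\Delta$ to $\lambda_k\Delta^{3/4}/\sqrt r$. It requires neither independence nor boundedness.

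**Random initialization.** For a Gaussian start, $\gamma$ is typically of order $(\sqrt p-\sqrt{q-1})/\sqrt d$. Theorem 2.4 removes this factor from both (3) and (4).

**Proof sketch.** The full proofs are in Appendix B. The analysis of Aguié et al. follows $\tan\theta_k$ forward in time and relies on a gap at $k$. We instead solve a boundary value problem. After writing (2) as a linear system in $\mathbb R^{2d}$, we prescribe its fast modes at time $t$ and its slow modes at time $0$. Without noise, the map to the remaining boundary values is a contraction, however large $\lambda_1$ is.

On a window of about $\Delta^{-1/2}$ steps, this map obeys an adapted recursion. Centered errors therefore add in squares, which gives the factor $\Delta^{-1/4}$. The resulting bound holds for all solutions at once, so we may select a solution after seeing the noise. An $\ell^1$ estimate then joins the windows. The only modes that may contract slowly have indices in $(k,q]$, and both noise conditions apply to them.

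### 2.2 Lower Bounds, Tightness of the Noise Conditions

The first result concerns the conditions that involve $\varepsilon$. It applies to any randomized algorithm that makes $t$ adaptive queries $X_s\in\mathrm{St}(d,p)$, observes $AX_s+\Xi_s$, and returns $\hat X\in\mathrm{St}(d,p)$.

**Theorem 2.5.** *Let $d\ge\max(16,6p)$, $\varepsilon\le1/2$ and $\lambda_k>2\sqrt\beta>0$. In each setting below, every such algorithm has $\mathbb P(\sin\theta_k(U_k,\hat X)\le\varepsilon)\le1/2$ for some $A$ with $\lambda_1=\dots=\lambda_k$ and all other eigenvalues equal to $2\sqrt\beta$:*

*(a) the noise is chosen adversarially subject to $\|\Xi_s\|\le2g\varepsilon$;*

*(b) the noise has i.i.d. $\mathcal N(0,\sigma^2)$ entries, with $\sigma\sqrt d\ge10\,g\varepsilon\sqrt t$.*

In (b), the noise has norm of order $\sigma\sqrt d$. Hence an algorithm with $t=\tilde O(\Delta^{-1/2})$ tolerates centered noise of size at most $\tilde O(g\varepsilon\Delta^{-1/4})$, which matches (4).

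The second result concerns the condition that involves $\gamma$. It also shows that centering cannot replace the independence assumed in Theorem 2.4.

**Theorem 2.6.** *Let $k=q=p=1$, $A=\mathrm{diag}(\lambda_1,2\sqrt\beta,\dots,2\sqrt\beta)$, $\Delta\le1/16$ and $\gamma=\cos\theta_1(U_1,X_0)\in(0,1/2]$. There is a martingale difference sequence $(\Xi_s)$ with*
$$U_{-1}^\top\Xi_s=0,\qquad\|U_1^\top\Xi_s\|\le25\,g\gamma\Delta^{-1/4},$$
*for which, with probability at least $1/3$, ANPM has $\cos\theta_1(U_1,X_s)\le26\gamma$ for all $s$.*

## 3 Application to Stochastic PCA

Let $A_1,A_2,\dots$ be independent symmetric random matrices with
$$\mathbb EA_i=A,\qquad\|A_i-A\|\le R,\qquad\|\mathbb E(A_i-A)^2\|\le v.$$
Mini-batch ANPM starts from an independent Gaussian matrix. At each step it replaces $A$ by the average of $b$ fresh samples.

**Theorem 3.1.** *Suppose that $\varepsilon(q-k)\le2$ or $\varepsilon\le1/\log(4d/\delta)$. Let $t=\lceil T'\rceil$ and $r=\log(12dt/\delta)$. There is an absolute constant $C$ such that, if*
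$$b\ge C\Big(\frac{v\,r^2\sqrt\Delta}{g^2\varepsilon^2}+\frac{R\,r^{3/2}\Delta^{1/4}}{g\varepsilon}\Big),$$
*then $\sin\theta_k(U_k,X_t)\le\varepsilon$ with probability at least $1-\delta$.*

**Sample cost.** If $A_i=x_ix_i^\top$ with $\|x_i\|^2\le R$, we may take $v=R\lambda_1$. The method then uses $\tilde O(R\lambda_1/(g\varepsilon)^2)$ samples in only $\tilde O(\Delta^{-1/2})$ sequential rounds. Up to logarithms, this is the sample bound that the matrix Bernstein and Davis–Kahan inequalities give for offline PCA.

**Comparison.** Inserting the matrix Bernstein bound into the conditions of Aguié et al. gives a variance term larger by a factor $\Delta^{-1/2}\max(1,\varepsilon^2/\gamma^2)$, up to logarithms. The batch size of Xu et al. (2018), for $k=1$ and a warm start, involves only a second moment but carries an additional factor $\sqrt d/\delta$.

## 4 Conclusion

ANPM exploits the wide eigengap, tolerates polynomially more centered noise than adversarial noise, and needs no angle condition against oblivious perturbations. We have not determined the sharp logarithm in (4), or the sharp horizon when $\nu(q-k)>2$. As in the theorem of Aguié et al., choosing $\beta$ requires information about the spectrum.

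## A Useful Matrix Concentration Results

**Proposition A.1** (Huang et al., 2022, Proposition 4.3). *For $r\ge2$, let $[X]_r:=(\mathbb E\|X\|_{S_r}^r)^{1/r}$, where $\|\cdot\|_{S_r}$ is the Schatten norm. If $X,Y$ are random matrices of the same size with $\mathbb E[Y\mid X]=0$, then*
$$[X+Y]_r^2\le[X]_r^2+(r-1)[Y]_r^2.$$

**Proposition A.2** (matrix Bernstein; Tropp, 2012). *Let $E$ be the average of $b$ independent centered symmetric $d\times d$ matrices $Y_i$ with $\|Y_i\|\le R$ and $\|\mathbb EY_i^2\|\le v$. For $x>0$,*
$$\mathbb P(\|E\|\ge x)\le2d\exp\Big(-\frac{bx^2}{2v+2Rx/3}\Big).$$

## B Proofs for Section 2

We work in the eigenbasis of $A$. Multiplying $A$, $\sqrt\beta$ and the noise by one positive number only rescales each $Z_s$. We may therefore assume
$$\lambda_k=2,\qquad\sqrt\beta=1-\Delta,\qquad g=2\Delta.$$
Put $h:=\sqrt\Delta/6$, $\tau:=\lceil2/h\rceil\le13/\sqrt\Delta$ and $\vartheta:=e^{-ht/2}$.

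### B.1 A First-Order Linear System

In B.1–B.3, fix $\gamma\in(0,1]$, $\nu=\min(\gamma,\varepsilon)$ and an integer $t$ with $\tau\le t\le T_{\max}(\nu)$. Fix also a $(\gamma,\varepsilon)$-admissible sequence of $d\times d$ matrices $E_s$. For $z_0\in\mathbb R^d$, consider
$$z_{-1}=\frac{Az_0}{2\beta},\qquad z_{s+1}=(A+E_s)z_s-\beta z_{s-1},\tag{5}$$
and let $P$ be the linear map $z_0\mapsto z_t$. If $\Xi_s=E_sX_s$, then (2) gives $Z_t=PX_0$. In that case $P$ maps $\mathrm{range}(X_0)$ into $\mathrm{range}(X_t)$.

**Coordinates.** Let $\chi_i:=\lambda_i^2/4-\beta$ and $\omega_i:=\max(\sqrt{|\chi_i|},h)$. Define $x_s\in\mathbb R^{2d}$ through its $d$ blocks
$$x_s^{(i)}:=\Big(z_s^{(i)},\ \omega_i^{-1}\big(\tfrac{\lambda_i}2z_s^{(i)}-\beta z_{s-1}^{(i)}\big)\Big)^\top.$$
Then $x_0^{(i)}=(z_0^{(i)},0)^\top$, and (5) becomes
$$x_{s+1}^{(i)}=M_ix_s^{(i)}+\begin{pmatrix}1\\ \lambda_i/(2\omega_i)\end{pmatrix}(E_sz_s)^{(i)},\qquad M_i:=\begin{pmatrix}\lambda_i/2&\omega_i\\ \chi_i/\omega_i&\lambda_i/2\end{pmatrix}.$$
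Since $\lambda_i/2\le1+\omega_i$, the vector multiplying the noise has norm at most $2+1/h\le8/\sqrt\Delta$.

Let $M:=\bigoplus_iM_i$. Let $V$ multiply block $i$ by $\gamma$ if $i\le k$, by $\nu$ if $k<i\le q$, and by $\varepsilon$ if $i>q$. The inverse square of this weight is at most $\gamma^{-2}1_{i\le q}+\varepsilon^{-2}1_{i>k}$. Since $8\sqrt2\le12$, we obtain
$$x_{s+1}=\big(M+V\mathcal L(E_s)\big)x_s,\qquad\|\mathcal L(E)\|\le12\Delta^{-1/2}\|E\|_{\gamma,\varepsilon},\tag{6}$$
for a deterministic linear map $\mathcal L$.

**Modes.** Let $m$ be the number of indices with $\chi_i\ge h^2$. Since $\chi_k\ge\Delta=36h^2$ and $\chi_{q+1}\le0$, we have $k\le m\le q$.

- For $i\le m$, the block $M_i$ is symmetric. Its eigenvectors are $f_i^\pm=(1,\pm1)^\top/\sqrt2$, with eigenvalues $\lambda_i^\pm=\lambda_i/2\pm\sqrt{\chi_i}$. We have $0<\lambda_i^-\le\sqrt\beta<1$, and $\lambda_i^+\ge1+6h$ when $i\le k$.
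- For $i>m$, we have $\|M_i\|\le1+h$. Indeed, if $\chi_i\le-h^2$, then $M_i$ is $\sqrt\beta$ times a rotation. If $|\chi_i|<h^2$, then $\|M_i\|\le\lambda_i/2+h$.

We regard $f_i^\pm$ as vectors of $\mathbb R^{2d}$. The space of intermediate modes is $\mathcal I:=\mathrm{span}(f_{k+1}^+,\dots,f_m^+)$.

**Thresholds.** By the pigeonhole principle, there exist
$$\rho_{\rm lo}\in[1+2h,1+3h],\qquad\rho_{\rm hi}\in[1+4h,1+5h],$$
each at distance at least $h/(2(q-k+1))$ from $\lambda_{k+1}^+,\dots,\lambda_m^+$. Fix $\rho\in\{\rho_{\rm lo},\rho_{\rm hi}\}$. Let $\ell\in[k,m]$ be the number of $i\le m$ with $\lambda_i^+>\rho$. Let $\Pi_+$ be the orthogonal projection on $\mathrm{span}(f_1^+,\dots,f_\ell^+)$, and let $\Pi_-:=I-\Pi_+$. Define
$$G_+:=\rho M^{-1}\Pi_++\Pi_-,\qquad G_-:=\Pi_++\rho^{-1}M\Pi_-,\qquad G:=G_+G_-.$$
The matrices $G_\pm$, $\Pi_\pm$ and $V$ are commuting block diagonal contractions that preserve $\mathcal I$ and $\mathcal I^\perp$. Because $1+6h\le2$, the bounds above give
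$$\|G|_{\mathcal I^\perp}\|\le1-\frac h2,\qquad\|G|_{\mathcal I}\|\le1-\frac{h}{4(q-k+1)},\qquad\frac{\rho_{\rm lo}}{\rho_{\rm hi}}\le1-\frac h2.\tag{7}$$

Finally, set $y_s:=\rho^{t-s}x_s$. For $s\le s'$, define
$$\mathrm{in}(s,s'):=\Pi_+y_{s'}+\Pi_-y_s,\qquad\mathrm{out}(s,s'):=\Pi_+y_s+\Pi_-y_{s'}.$$
Without noise, $\mathrm{out}(s,s')=G^{s'-s}\,\mathrm{in}(s,s')$. The next two lemmas control the effect of the noise on this identity.

### B.2 Stability of the Boundary Value Problem

**Lemma B.1.** *Fix integers $0\le s_0<s_0+n\le t$ with $n\le2\tau$. With probability at least $1-3dn\,e^{-r}$, every solution of (6) satisfies*
$$\mathrm{out}(s_0,s_0+n)=G^n\,\mathrm{in}(s_0,s_0+n)+V\xi,\qquad\|\xi\|\le\tfrac1{128}\|\mathrm{in}(s_0,s_0+n)\|.$$
*If the centered part of the noise vanishes, this holds deterministically.*

*Proof.* Relabel time so that $s_0=0$. Write $W_s:=\mathcal L(E_s)/\rho=B_s'+N_s'$ according to the admissible decomposition, and put $\zeta:=10^{-4}$. By (3), (4), (6) and $n\le26/\sqrt\Delta$,
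$$\sum_{s<n}\|B_s'\|\le624c\le\zeta,\qquad(\mathbb E\|N_s'\|^r)^{1/r}\le\frac{24c\Delta^{1/4}}{\sqrt r}\le\frac{\zeta}{\sqrt{nr}}.\tag{8}$$

*Step 1: an adapted recursion.* Set $Q_0=0$. Given $Q_s$ with $\|Q_s\|\le1$, define
$$K_s:=G_-^s+\Pi_-VQ_s,\qquad L_s:=\Pi_--G^{s+1}\Pi_+-G_-Q_sVG_+\Pi_+,\qquad\Phi_s:=G_+\Pi_+VW_sK_s,$$
$$Q_{s+1}:=G_-Q_sG_++L_sW_sK_s(I+\Phi_s)^{-1}G_+.\tag{9}$$
If the inverse does not exist, or the result has norm above $1$, we instead *reset* $Q_{s+1}$ to $0$. The matrices $K_s$ and $L_s$ are thus always defined and $\mathcal F_s$-measurable. Both have norm at most $2$, because $\Pi_--G^{s+1}\Pi_+$ is a contraction.

Write $\mathsf i_s=\mathrm{in}(0,s)$ and $\mathsf o_s=\mathrm{out}(0,s)$. We claim that, until the first reset, every solution satisfies
$$\mathsf o_s=(G^s+VQ_s)\,\mathsf i_s.\tag{10}$$
This holds for $s=0$. Suppose it holds for $s$. Then $y_s=\Pi_+\mathsf i_s+\Pi_-\mathsf o_s=K_s\mathsf i_s$. With $f:=VW_sK_s\mathsf i_s$, the equation $y_{s+1}=\rho^{-1}My_s+f$ gives
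$$G_+\mathsf i_{s+1}=\mathsf i_s+G_+\Pi_+f=(I+\Phi_s)\mathsf i_s,\qquad\mathsf o_{s+1}=G_-\mathsf o_s+\Pi_-f.$$
Consequently,
$$\begin{aligned}\mathsf o_{s+1}&=G_-(G^s+VQ_s)(G_+\mathsf i_{s+1}-G_+\Pi_+f)+\Pi_-f\\&=(G^{s+1}+VG_-Q_sG_+)\,\mathsf i_{s+1}+VL_sW_sK_s\mathsf i_s.\end{aligned}$$
Substituting $\mathsf i_s=(I+\Phi_s)^{-1}G_+\mathsf i_{s+1}$ proves (10) for $s+1$.

*Step 2: concentration.* For fixed $1\le j\le n$, the matrix
$$\Sigma_j:=\sum_{s<j}G_-^{j-1-s}L_sN_s'K_sG_+^{j-s}$$
is a sum of martingale differences. Proposition A.1 and (8) give $[\Sigma_j]_r\le4\zeta(2d)^{1/r}$. Minkowski's inequality bounds the $L^{r/2}$ norm of $\sum_{s<n}\|N_s'\|^2$ by $\zeta^2/r$. By Markov's inequality, outside an event of probability at most $(2dn+1)e^{-r}$,
$$\max_{j\le n}\|\Sigma_j\|\le4e\zeta,\qquad\sum_{s<n}\|N_s'\|^2\le\frac{e^2\zeta^2}r\le4\zeta^2.\tag{11}$$
These bounds are trivial if $N_s'\equiv0$.

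*Step 3: no reset occurs.* Under (8) and (11), we have $\sum_{s<n}\|W_s\|^2\le9\zeta^2$. Hence $\|\Phi_s\|\le2\|W_s\|\le1/2$, so $I+\Phi_s$ is invertible and $\|(I+\Phi_s)^{-1}-I\|\le4\|W_s\|$. Suppose no reset occurred before index $j$. Unrolling (9) shows that the value it assigns to $Q_j$ has norm at most
$$4\sum_{s<j}\|B_s'\|+\|\Sigma_j\|+16\sum_{s<j}\|W_s\|^2\le4\zeta+4e\zeta+144\zeta^2\le\frac1{128}.$$
By induction there is no reset. The lemma follows from (10), with $\xi=Q_n\mathsf i_n$. ∎

**Lemma B.2.** *With probability at least $1-\delta/4$, every solution of (6) with $\mathrm{in}(0,t)\perp\mathcal I$ satisfies*
$$\mathrm{out}(0,t)=G^t\,\mathrm{in}(0,t)+V\xi,\qquad\|\xi\|\le\tfrac1{32}\|\mathrm{in}(0,t)\|.\tag{12}$$
*If the centered part of the noise vanishes, this holds deterministically.*

We denote the event in this statement by $\mathcal G(\rho)$. It depends only on $(E_s)$.

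*Proof.* Let $J=\lfloor t/\tau\rfloor$. Put $t_j=j\tau$ for $j<J$, and $t_J=t$. Each window $[t_j,t_{j+1}]$ has length in $[\tau,2\tau)$. The conclusion of Lemma B.1 holds on all windows with probability at least $1-3dt\,e^{-r}=1-\delta/4$. We work on this event.

Let $a_j=\Pi_+y_{t_j}$, $b_j=\Pi_-y_{t_j}$ and $S=\sum_{j<J}\|a_{j+1}+b_j\|$. The errors $\xi_0,\dots,\xi_{J-1}$ of the windows satisfy $\sum_l\|\xi_l\|\le S/128$. Solving backward for $a_j$ and forward for $b_j$ gives
$$a_j=G^{t-t_j}a_J+\sum_{l\ge j}G^{t_l-t_j}\Pi_+V\xi_l,\qquad b_j=G^{t_j}b_0+\sum_{l<j}G^{t_j-t_{l+1}}\Pi_-V\xi_l.\tag{13}$$

By (7) and $\tau h\ge2$, the norm of $G^{j\tau}$ on $\mathcal I^\perp$ is at most $e^{-j}$. The space $\mathcal I$ is zero if $q=k$. Otherwise, the norm of $G^{j\tau}V$ on $\mathcal I$ is at most $\nu e^{-j/(2(q-k+1))}$. These bounds sum over $j\ge0$ to at most $\nu(2(q-k)+3)\le5\nu(q-k)$. Thus
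$$\sum_{j<J}\|G^{j\tau}V\|\le2+\nu\min\{J,\,5(q-k)\}\le12.$$
The last step uses $J\le t\sqrt\Delta/12$ and $t\le T_{\max}(\nu)$.

Now sum the norms in (13). Since $\|G^nV\|$ is nonincreasing in $n$, each $\xi_l$ contributes at most $24\|\xi_l\|$ to $S$. Both $a_J$ and $b_0$ lie in $\mathcal I^\perp$, so together they contribute at most $2(\|a_J\|+\|b_0\|)\le3\|\mathrm{in}(0,t)\|$. Therefore
$$S\le3\|\mathrm{in}(0,t)\|+\tfrac{24}{128}S,\qquad\text{so}\qquad S\le4\|\mathrm{in}(0,t)\|.$$
Adding the formulas for $a_0$ and $b_J$ gives the identity in (12), with
$$\xi=\sum_l\big(G^{t_l}\Pi_++G^{t-t_{l+1}}\Pi_-\big)\xi_l.$$
Its norm is at most $S/128\le\|\mathrm{in}(0,t)\|/32$. ∎

### B.3 Reaching the Leading Eigenvectors

**Lemma B.3.** *Assume that $\mathcal G(\rho_{\rm hi})$ holds. Let $X$ have at least $q$ orthonormal columns, with $\cos\theta_q(U_q,X)=\gamma$, and put $H:=\tan\theta_q(U_q,X)$. Suppose that $\vartheta\le1/(32(1+H/\varepsilon))$. Then for each unit $w\in\mathbb R^k$ there is $z_0\in\mathrm{range}(X)$ with*
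$$\|Pz_0-U_kw\|\le\varepsilon/2,\qquad\|z_0\|\le\rho_{\rm hi}^{-t}.$$

*Proof.* Take $\rho=\rho_{\rm hi}$. Since $1/\gamma\le1+H$, the hypothesis gives $\vartheta\le\gamma/32$ and $\vartheta H\le\varepsilon/32$. For $\alpha\in\mathbb R^\ell$, start (5) at
$$z_0=\rho^{-t}X(U_q^\top X)^\dagger\begin{pmatrix}\alpha\\0\end{pmatrix}.$$
By (1), $\|y_0\|\le\|\alpha\|/\gamma$, and the blocks of $y_0$ are as follows:

- for $i\le\ell$, block $i$ equals $\alpha_i(f_i^++f_i^-)/\sqrt2$;
- for $\ell<i\le q$, block $i$ vanishes;
- the blocks $i>q$ have total norm at most $H\|\alpha\|$.

In particular, $b:=\Pi_-y_0$ is orthogonal to $\mathcal I$.

Let $a:=\Pi_+y_t$, and suppose that $a\in\mathrm{span}(f_1^+,\dots,f_k^+)$. Then (12) applies and gives
$$\Pi_+y_0=G^ta+\Pi_+V\xi,\qquad y_t=a+G^tb+\Pi_-V\xi,\qquad\|\xi\|\le\frac{\|a\|+\|\alpha\|/\gamma}{32}.\tag{14}$$
Since $\|\Pi_+V\|\le\gamma$, the first identity yields
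$$\frac{\|\alpha\|}{\sqrt2}\le\vartheta\|a\|+\gamma\|\xi\|\le\frac{\gamma\|a\|}{16}+\frac{\|\alpha\|}{32}.$$
Hence $\|\alpha\|\le\gamma\|a\|/10$. In particular, $a=0$ forces $\alpha=0$. The linear map $\alpha\mapsto a$ acts between spaces of dimension $\ell$, so it is a bijection.

Given $\varphi\in\mathbb R^k$, we can therefore choose $\alpha$, linearly in $\varphi$, such that $a=\sqrt2\sum_{i\le k}\varphi_if_i^+$. The bounds above become
$$\|\alpha\|\le\gamma\|\varphi\|/7,\qquad\|\xi\|\le\|\varphi\|/20.$$
The vector $z_t$ consists of the first coordinates of the blocks of $y_t$. Restricting the second identity of (14) to the blocks $i\le k$ gives
$$\|U_k^\top z_t-\varphi\|\le\|\alpha\|+\|\xi\|\le\|\varphi\|/2.\tag{15}$$
On the blocks $k<i\le\ell$, the vectors $b$ and $\Pi_+y_0$ have the same norm. This norm is at most $\nu\|\xi\|$, because $G^ta$ vanishes there. Restricting to the blocks $i>k$ thus gives
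$$\|U_{-k}^\top z_t\|\le\nu\|\xi\|+\vartheta H\|\alpha\|+\varepsilon\|\xi\|\le\varepsilon\|\varphi\|/4.$$
By (15), the linear map $\varphi\mapsto U_k^\top z_t$ is invertible, and its inverse has norm at most $2$. Choosing $\varphi$ so that $U_k^\top z_t=w$ proves both claims. ∎

**Lemma B.4.** *Let $\gamma=1$ and $\vartheta\le1/32$. Assume that $\mathcal G(\rho_{\rm lo})$ and $\mathcal G(\rho_{\rm hi})$ hold. With $\ell$ and $\Pi_+$ taken at $\rho_{\rm lo}$, define*
$$\mathcal S:=\{z_0:\ \Pi_+x_t=0\ \text{ and }\ z_0^{(i)}=0\text{ for }\ell<i\le q\}.$$
*This subspace has codimension at most $q$. For each unit $w\in\mathbb R^k$ there is $z^*\in\mathrm{range}(U_q)$ such that, for every $z$ and $\kappa\ge0$,*
$$z-z^*\in\mathcal S,\quad\|z-z^*\|\le\kappa\|z^*\|\qquad\Longrightarrow\qquad\|Pz-U_kw\|\le\varepsilon/2+2\kappa\vartheta.$$

*Proof.* The space $\mathcal S$ is defined by $\ell+(q-\ell)$ linear equations. For $z_0\in\mathcal S$, we have $\mathrm{in}(0,t)=\Pi_-y_0\perp\mathcal I$ and $y_t=\Pi_-y_t$. By (12),
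$$\|Pz_0\|\le\|\mathrm{out}(0,t)\|\le2\|y_0\|=2\rho_{\rm lo}^t\|z_0\|.$$
Take $z^*$ from Lemma B.3 with $X=U_q$. Then $\|P(z-z^*)\|\le2\kappa(\rho_{\rm lo}/\rho_{\rm hi})^t$, which is at most $2\kappa\vartheta$ by (7). ∎

### B.4 Proofs of Theorems 2.2–2.4

*Proof of Theorem 2.2.* Let $H=\tan\theta_q(U_q,X_0)$. Since $1+H/\varepsilon\le2/\nu^2$ and $\nu\log(1/\nu)\le1/e$,
$$2T\nu\sqrt\Delta\le24(\log64+2/e)\le120.$$
Hence $2T\le T_{\max}(\nu)$.

The condition $t\ge T$ implies $t\ge\tau$ and $\vartheta\le1/(32(1+H/\varepsilon))$. Put $E_s:=\Xi_sX_s^\top$, so that $E_sX_s=\Xi_s$. This sequence is $(\gamma,\varepsilon)$-admissible, because $X_s$ is $\mathcal F_s$-measurable and has orthonormal columns. On $\mathcal G(\rho_{\rm hi})$, Lemma B.3 with $X=X_0$ places every unit vector of $\mathrm{range}(U_k)$ within $\varepsilon/2$ of $\mathrm{range}(X_t)$. Lemma B.2 gives the probability bound and the deterministic statement. ∎

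*Proof of Theorem 2.3.* Put
$$E_s:=U_kU_k^\top\Xi_s(U_k^\top X_s)^\dagger U_k^\top+U_{-k}U_{-k}^\top\Xi_sX_s^\top.$$
If $\gamma_s>0$, the pseudoinverse is an inverse. If $\gamma_s=0$, the hypotheses force $U_k^\top\Xi_s=0$ almost surely. In both cases $E_sX_s=\Xi_s$.

The map $\Xi_s\mapsto E_s$ is linear with $\mathcal F_s$-measurable coefficients, and $\|E_s\|_{1,\varepsilon}\le\|\Xi_s\|_{\gamma_s,\varepsilon}$. Applying it to $B_s$ and $N_s$ shows that $(E_s)$ is $(1,\varepsilon)$-admissible. So Lemma B.4 applies with probability at least $1-\delta/2$, and deterministically if $N_s\equiv0$.

Since $U_k^\top E_sU_{-k}=0$, a solution of (5) that starts in $\mathrm{range}(U_{-k})$ stays there. As $\ell=q=k$, this gives $\mathrm{range}(U_{-k})\subset\mathcal S$. Given $z^*$, take $z=X_0(U_k^\top X_0)^{-1}U_k^\top z^*$. By (1), the hypothesis of Lemma B.4 holds with $\kappa=H=\tan\theta_k(U_k,X_0)$. The error is at most $\varepsilon/2+2H\vartheta\le\varepsilon$. ∎

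*Proof of Theorem 2.4.* The condition $t\ge T'$ gives $t\ge\tau$ and $\vartheta\le(\delta\varepsilon/(4d))^3$. Lemma B.4 applies with probability at least $1-\delta/2$. Condition on a sequence $(E_s)$ for which it does, and choose $O\in\mathrm{St}(d,q)$ with $\ker O^\top\subset\mathcal S$.

Let $\Omega$ consist of the first $q$ columns of the Gaussian start. By independence, $O^\top\Omega$ is a standard Gaussian $q\times q$ matrix. Markov's inequality gives $\|\Omega\|\le2\sqrt{dq/\delta}$ with probability at least $1-\delta/4$.

The norm of a row of $(O^\top\Omega)^{-1}$ is the reciprocal of the distance from one column of $O^\top\Omega$ to the span of the others. Each such distance is distributed as $|\mathcal N(0,1)|$. With probability at least $1-\delta/4$, all of them exceed $\delta/(4q)$, and then $\|(O^\top\Omega)^{-1}\|\le4q^{3/2}/\delta$.

Given $z^*$, take $z=\Omega(O^\top\Omega)^{-1}O^\top z^*\in\mathrm{range}(X_0)$. Then $z-z^*\in\mathcal S$, and on the two events above we may take $\kappa=9(d/\delta)^3$. Since $2\kappa\vartheta\le\varepsilon/2$, Lemma B.4 gives the conclusion.

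Finally, if $\varepsilon\le1/\log(4d/\delta)$, then $2T'\varepsilon\sqrt\Delta\le72(1+1/e)\le120$. If $\varepsilon(q-k)\le2$, the horizon is infinite. ∎

### B.5 Proofs of Theorems 2.5 and 2.6

*Proof of Theorem 2.5.* Here we use the standard basis $e_1,\dots,e_d$. For a unit vector $w\in\mathrm{span}(e_{k+1},\dots,e_d)$, put
$$u_w=\sqrt{1-4\varepsilon^2}\,e_k+2\varepsilon w,\qquad A_w=2\sqrt\beta\,I+g\Big(\sum_{i<k}e_ie_i^\top+u_wu_w^\top\Big).$$
Define $A_*$ in the same way with $e_k$ in place of $u_w$. Then $\|A_w-A_*\|=2g\varepsilon$ and $\|A_w-A_*\|_F^2=8g^2\varepsilon^2$.

Draw $w$ uniformly. Let $\mathcal E$ be the event that $u_w$ lies within $\varepsilon$ of $\mathrm{range}(\hat X)$. Success on $A_w$ implies $\mathcal E$. In turn, $\mathcal E$ implies that $w$ lies within $1/2$ of the projection of $\mathrm{range}(\hat X)$ on the last $d-k$ coordinates.

When the algorithm runs on $A_*$, this projection is independent of $w$ and has dimension at most $p$. For independent chi-square variables, Chernoff's bound with parameter $1/4$ then gives
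$$\mathbb P_*(\mathcal E)\le\mathbb P(\chi_p^2\ge3\chi^2_{d-k-p})\le2^{p/2}(5/2)^{-(d-k-p)/2}\le2^{-d/4}.$$

For (a), the adversary uses $\Xi_s=(A_*-A_w)X_s$. The algorithm then sees exact products with $A_*$, so its average success probability is at most $2^{-d/4}$.

For (b), compare the joint laws of $w$ and the transcript under $A_w$ and under $A_*$. By the chain rule, their Kullback–Leibler divergence is at most $t\cdot8g^2\varepsilon^2/(2\sigma^2)\le d/25$. The data processing inequality gives
$$\mathbb P(\mathcal E)\le\frac{d/25+\log2}{(d/4)\log2}\le\frac12.$$
In both settings, some fixed $w$ has success probability at most the average. ∎

*Proof of Theorem 2.6.* We may assume $u_1^\top X_0=\gamma$. Let $\omega=\sqrt{\chi_1}\le\sqrt{2\Delta}$, so that $\lambda_1^\pm=1\pm\omega$. Put
$$K=\lfloor\Delta^{-1/4}/2\rfloor\ge\Delta^{-1/4}/4,\qquad n=4K^2\le\Delta^{-1/2}.$$
Since $\log(\lambda_1^+/\sqrt\beta)\le\sqrt{2\Delta}+2\Delta\le2\sqrt\Delta$, we have $(\lambda_1^+/\sqrt\beta)^n\le e^2$.

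Let $(S_s)$ be a simple random walk started at $K$. Stop it on hitting $\{0,2K\}$ or at time $n$, whichever comes first. The untruncated exit time has mean $K^2$, so Markov's inequality and symmetry give $\mathbb P(S_n=0)\ge3/8$. Define the martingale differences
$$\Xi_s:=\frac{\omega\gamma(\lambda_1^+)^s}{K\|Z_s\|}\,(S_{s+1}-S_s)\,u_1.$$
The other coordinates are unperturbed, so
$$\|Z_s\|\ge\|U_{-1}^\top Z_s\|=\beta^{s/2}\sqrt{1-\gamma^2}\ge\tfrac{\sqrt3}2\beta^{s/2}.$$
It follows that $\|\Xi_s\|\le50\Delta^{3/4}\gamma=25g\gamma\Delta^{-1/4}$.

Let $z_s=u_1^\top Z_s$ and $\psi_s=\lambda_1^+z_s-\beta z_{s-1}$. From (2), $\psi_0=\omega\gamma$ and $\psi_{s+1}=\lambda_1^+(\psi_s+\|Z_s\|u_1^\top\Xi_s)$. Therefore
$$\psi_s=\omega\gamma(\lambda_1^+)^sS_s/K,\qquad z_s=\lambda_1^-z_{s-1}+\psi_s/\lambda_1^+.$$
On the event $S_n=0$, we have $\psi_s=0$ for all $s\ge n$. Using $\lambda_1^-\le\sqrt\beta$ and $0\le S_s\le2K$, we obtain for every $s$
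$$0\le\beta^{-s/2}z_s\le\gamma+2e^2n\omega\gamma\le22\gamma.$$
Hence $\cos\theta_1(U_1,X_s)=z_s/\|Z_s\|\le26\gamma$. ∎

## C Proof for Section 3

*Proof of Theorem 3.1.* Let $\hat A_s$ be the average of batch $s$. The method is ANPM with $\Xi_s=E_sX_s$, where $E_0=(\hat A_0-A)/2$ and $E_s=\hat A_s-A$ for $s\ge1$. These matrices are centered, mutually independent, and independent of $X_0$.

Since $r\ge\log(2d)$, integrating the tail bound of Proposition A.2 gives
$$(\mathbb E\|E_s\|^r)^{1/r}\le C_0\Big(\sqrt{\frac{vr}b}+\frac{Rr}b\Big)$$
for an absolute constant $C_0$. When $C$ is large enough, the condition on $b$ makes this at most $cg\varepsilon\Delta^{-1/4}/\sqrt r$. As $\|E_s\|_{1,\varepsilon}\le\|E_s\|/\varepsilon$, the sequence is $(1,\varepsilon)$-admissible with $B_s=0$. Since $t\in[T',2T']$, Theorem 2.4 applies. ∎
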